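# The Critical Norm: Which STARC Metric Tracks Regret In A Large Random Environment?

Claude

*Autonomous unpublished manuscript*

## Abstract

STARC metrics compare reward functions by canonicalising them, normalising them with one norm, and measuring their distance with another. Every choice of norms bounds worst-case regret from above and below, but the two bounds can be far apart, and the norms have so far been selected by experiments on random MDPs. In this paper we show that a sparse random MDP singles out a norm of its own. Its exponent $p$ solves $\sum(\gamma w)^p=1$, where $\gamma$ is the discount and $w$ ranges over the transition probabilities out of a state, across all actions. When in-degrees are balanced, the range of policy returns equals the $L_p$-norm of the canonicalised reward up to polylogarithmic factors, for all rewards simultaneously. The $L_p$ STARC metric therefore has polylogarithmic distortion, whereas every other pair of exponents loses a power of the number of states. We compute this power exactly. When successors are drawn independently, we compute it as well, and find that the $L_1$ metric attains the smallest power. In both models, $L_q$ reward error bounds regret with a constant independent of the number of states if and only if $q>p$.

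## 1 Introduction

A learnt reward function is rarely exactly right, so we need to know which errors matter. Skalse et al. (2024) address this with STARC metrics. They prove that each of these pseudometrics is bounded above and below by constant multiples of worst-case regret. In any fixed environment, all STARC metrics are thus bilipschitz equivalent.

However, the constants depend on the environment. If their ratio grows as a power of the number of states, then a STARC distance says little about regret in a large problem. The choice of norm also matters empirically: on sparse random MDPs, Skalse et al. find clear differences between $L_1$, $L_2$ and $L_\infty$. This suggests a question. *Is there an exponent $p$, not necessarily an integer, for which regret in a random environment behaves like an $L_p$-distance?*

In this paper, we show that there is, provided that in-degrees are balanced. With $k$ actions, each leading to $b$ equally likely successors, it is

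$$p=\frac{\log(kb)}{\log(b/\gamma)}.$$

This exponent measures how far an optimiser can exploit a rare error. If a set contains a fraction $\varepsilon$ of the states, then the best policy spends discounted time about $\varepsilon^{1/p}$ in it. This holds for every set, including sets chosen after seeing the environment. From this law we obtain the soundness and completeness constants for every pair of exponents, up to logarithmic factors. We also obtain them without balanced in-degrees, where the answer is different.

### 1.1 Related Work

Reward pseudometrics were developed by Gleave et al. (2021), Wulfe et al. (2022) and Skalse et al. (2024). The last paper proves that its constants exist, and leaves open which STARC metric is best. The closest quantitative result we know is due to Li et al. (2026). They express worst-case regret through the range of policy returns, and show that the STARC metric built from this range is within a factor of two of regret. Evaluating the range requires optimising the reward, which is the step that reward metrics are meant to avoid. We identify the range with an explicit norm that requires only the evaluation of one fixed policy.

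Fluri et al. (2025) study when small reward error implies small regret. Their general bound needs a mean absolute error proportional to the smallest data probability. Error propagation in $L_q$ is classically controlled by concentrability coefficients (Munos, 2007). In our balanced model, iterating the one-step density bound gives occupancy $O(\varepsilon^{\log(1/\gamma)/\log k})$. For $k=4$, $b=5$ and $\gamma=0.95$ this is about $\varepsilon^{0.037}$, whereas the true rate is about $\varepsilon^{0.55}$. Power-law bounds on what a controller can achieve also appear for biased random walks (Azar et al., 1996; Olesker-Taylor et al., 2024). We need matching exponents for all sets at once.

The equation for $p$ is familiar from branching processes. It defines the Malthusian parameter in first passage percolation (Bhamidi et al., 2010), and similar equations govern PageRank tails (Jelenković and Olvera-Cravioto, 2010). We borrow from this area the idea of exploring a graph in order of path weight (see also Bordenave et al., 2018). The main additional difficulty is to control a nonlinear Bellman equation, for exponentially many targets, at distances where the graph is no longer a tree.

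### 1.2 Preliminaries

We consider MDPs with $n$ states $\mathcal S$, $k\ge2$ actions $\mathcal A$, transition function $\tau$, discount $\gamma\in(0,1)$, and uniform initial distribution. We identify a reward with its expectation over the next state, so $R:\mathcal S\times\mathcal A\to\mathbb R$. The expected return of a policy is $J(\pi)$, and $J_i$ belongs to $R_i$. The *range* of $R$ is

$$\|R\|_J=\max_\pi J(\pi)-\min_\pi J(\pi).$$

If $\|R_1\|_J>0$, the worst-case regret is

$$\operatorname{Reg}(R_1,R_2)=\frac{\max\{J_1(\pi_1)-J_1(\pi_2):J_2(\pi_2)\ge J_2(\pi_1)\}}{\|R_1\|_J}.$$

We will use the discounted form of an identity of Li et al. (2026, Theorem 4).

**Proposition 1.** $\operatorname{Reg}(R_1,R_2)=\min_{t\ge0}\|R_1-tR_2\|_J/\|R_1\|_J$.

All norms $\|\cdot\|_q$, for $1\le q\le\infty$, are taken with respect to the uniform probability measure. The VAL canonicalisation for the uniform policy $\pi_0$ is

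$$A_R(s,a)=R(s,a)+\gamma\,\mathbb E_{S'\sim\tau(s,a)}V^{\pi_0}(S')-V^{\pi_0}(s).$$

It changes $J$ by a constant, and projects the rewards onto $\mathcal X=\{x:\sum_a x(s,a)=0\text{ for all }s\}$. We study the STARC metrics

$$d_{r,q}(R_1,R_2)=\left\|\frac{A_{R_1}}{\|A_{R_1}\|_r}-\frac{A_{R_2}}{\|A_{R_2}\|_r}\right\|_q,$$

where $0/0=0$. For $f:\mathcal S\to[0,\infty)$, let $H(f)$ be the optimal expected return for the state reward $f$. Thus $H(1_Z)$ is the largest discounted time that a policy can spend in $Z$. We write $[t]_+=\max(t,0)$.

## 2 The Critical Exponent

In this section we define our measure of tightness, our environments, and their exponent.

### 2.1 Formal Definitions

**Definition 1.** For a STARC metric $d$, let $L(d)$ and $U(d)$ be the best constants such that

$$L(d)\,d(R_1,R_2)\le\operatorname{Reg}(R_1,R_2)\le U(d)\,d(R_1,R_2)$$

whenever $\|R_1\|_J>0$. The *distortion* of $d$ is $U(d)/L(d)$.

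These are the optimal constants in the definitions of completeness and soundness. Rescaling $d$ leaves its distortion unchanged, so our use of averages in place of sums is harmless.

**Definition 2.** Fix disjoint finite sets of *labels* $E_a$, one for each action, and probabilities $w_\ell>0$ with $\sum_{\ell\in E_a}w_\ell=1$. For each label, independently draw a map $\sigma_\ell:\mathcal S\to\mathcal S$, and let

$$\tau(s,a)=\sum_{\ell\in E_a}w_\ell\,\delta_{\sigma_\ell(s)}.$$

In the *balanced model*, each $\sigma_\ell$ is a uniformly random permutation. In the *independent model*, it is a uniformly random function.

The independent model is a Garnet-style environment (Bhatnagar et al., 2009) with fixed transition probabilities. We assume throughout that $\gamma k>1$, which is automatic if $\gamma>1/2$.

**Definition 3.** The *critical exponent* is the unique $p>1$ such that $\sum_\ell(\gamma w_\ell)^p=1$, where the sum is over the labels of all actions.

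It exists because the sum decreases from $\gamma k$ to $0$ as $p$ goes from $1$ to $\infty$.

### 2.2 Examples of Critical Exponents

With $b$ equally likely labels per action, the equation is $kb(\gamma/b)^p=1$. For $k=4$ and $\gamma=0.95$, this gives $p\approx27$ when $b=1$, $p\approx2.8$ when $b=2$, and $p\approx1.8$ when $b=5$. A little noise therefore changes the appropriate norm drastically. Every $p\in(1,\infty)$ occurs, as we see by taking $b=1$ and $\gamma=k^{-1/p}$.

### 2.3 Large Environments

We hold $\gamma$ and $(w_\ell)$ fixed and let $n$ grow. A statement holds *typically* if, for every $\zeta>0$, it holds with probability at least $1-\zeta$ for all large $n$, with constants $C$ that depend only on $\zeta$, $\gamma$ and $(w_\ell)$. The value of $C$ may change between occurrences, and $C_q$ may also depend on $q$. We write $X\lesssim Y$ for $X\le C(\log n)^C\,Y$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

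## 3 Theoretical Results

All proofs are in the appendices. We first determine how much time a policy can spend in a small set.

**Theorem 1.** *In both models, typically, every nonempty $Z\subseteq\mathcal S$ satisfies*

$$H(1_Z)\le C\Lambda^C\varepsilon^{1/p},\qquad\text{where }\varepsilon=|Z|/n\text{ and }\Lambda=1+\log(1/\varepsilon).$$

*In the balanced model, every such $Z$ also satisfies $H(1_Z)\ge\varepsilon^{1/p}/(C\Lambda^C)$.*

These bounds depend on $n$ only through $\varepsilon$. This lets us decide when test error survives the distributional shift caused by optimisation. Let $K_q$ be the least constant such that

$$J_1(\pi_1)-J_1(\pi_2)\le K_q\|R_1-R_2\|_q$$

for all rewards, and all policies with $J_2(\pi_2)\ge J_2(\pi_1)$.

**Theorem 2.** *In both models, typically:*

1. *if $q>p$, then $K_q\le C_q$;*
2. *$(\log n)^{1-1/p}/C\le K_p\le C(\log n)^C$;*
3. *if $q<p$, then $K_q\asymp n^{1/q-1/p}$.*

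*The same holds if each $\pi_i$ is required to be optimal for $R_i$.*

In particular, root mean squared error gives a size-independent regret bound exactly when $\gamma^2\sum_\ell w_\ell^2<1$. For equally likely successors, this condition is $\gamma^2k<b$.

We next identify the range itself.

**Theorem 3.** *In the balanced model, typically, every reward satisfies*

$$\|R\|_J\asymp\|A_R\|_p.$$

*Moreover, $\|A_R\|_r/C_r\le\|R\|_J\le C_q\|A_R\|_q$ whenever $r<p<q$.*

Thus the range is determined, up to logarithmic factors, by the distribution of the canonicalised reward values, wherever in the environment they are placed. Our final result gives the constants of every metric $d_{r,q}$.

**Theorem 4.** *Let $p_0=p$ in the balanced model and $p_0=1$ in the independent model, and let*

$$\alpha_0=\Big[\tfrac1{p_0}-\tfrac1r\Big]_+,\quad \alpha_1=\Big[\tfrac1q-\tfrac1p\Big]_+,\quad \alpha_2=\Big[\tfrac1r-\tfrac1p\Big]_+,\quad \alpha_3=\Big[\tfrac1r-\tfrac1q\Big]_+.$$

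*Typically, for all $r,q\in[1,\infty]$,*

$$U(d_{r,q})\asymp n^{\alpha_0+\alpha_1},\qquad L(d_{r,q})\asymp n^{-\alpha_0-\alpha_2-\alpha_3}.$$

*The distortion of $d_{r,q}$ is therefore $\asymp n^{2\alpha_0+\alpha_1+\alpha_2+\alpha_3}$.*

**Corollary 1.** *In the balanced model, $d_{p,p}$ has polylogarithmic distortion, and every other $d_{r,q}$ has polynomial distortion. The distortion exponent of $d_{q,q}$ is $2|1/q-1/p|$.*

**Corollary 2.** *In the independent model, the smallest distortion exponent is $2-2/p$, and it is attained exactly when $r\le q\le p$. Hence $d_{1,1}$ is the only member of the family that attains it for every $p$.*

The models differ because the independent model has states that no transition enters. An error at such a state cannot be amplified, whereas an error at a well-connected state can. An unweighted norm cannot tell the two apart.

## 4 Comparison With Experimental Results

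We ran no new experiments, but Theorem 4 can be set beside those of Skalse et al. (2024). Their random MDPs have four actions, $\gamma=0.95$, and independently generated rows with about five successors each. The nearest instance of our independent model has $p\approx1.8$. The table gives our distortion exponent, with their reported correlation to regret in parentheses.

| | $q=1$ | $q=2$ | $q=\infty$ |
|---|---|---|---|
| $r=1$ | 0.89 (0.873) | 0.95 (0.870) | 1.45 (0.749) |
| $r=2$ | 1.45 (0.804) | 1.00 (0.856) | 1.50 (0.858) |
| $r=\infty$ | 2.45 (0.708) | 2.00 (0.723) | 2.00 (0.756) |

The two best entries and the worst entry agree, while $(r,q)=(2,\infty)$ performs better than its exponent suggests. This comparison is only indicative. Their MDPs have 32 states and random transition probabilities, and they measure average behaviour, whereas our result is asymptotic and worst-case.

## 5 Discussion

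We have shown that the discount and the transition probabilities of a sparse random MDP determine an exponent $p$. It governs how rare errors are amplified, which test errors control regret, and how tight each metric $d_{r,q}$ is.

Several questions remain. We have not optimised the logarithmic factors, and our constants become very large as $\gamma\to1$. Our optimality statements concern the family $d_{r,q}$, and a metric that weights states by their accessibility may do much better in the independent model. Finally, our proofs use random successors and a uniform initial distribution. It would be useful to know which structured environments have a critical norm.

## A An Intuition for the Critical Exponent

Place a reward on $m$ states, and follow transitions backwards. A step with label $\ell$ multiplies the value by $\gamma w_\ell$. If the backward paths never met, about $m\lambda^{-p}$ states would have value at least $\lambda$. This count reaches $n$ when $\lambda=(m/n)^{1/p}$, which suggests Theorem 1.

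Paths do meet, however. Meetings within one action add values together, and meetings across actions waste them. An adversary can choose the target set so as to cause meetings, and a constant-factor loss at each step would change the exponent. The proof shows that there are too few meetings to do so.

## B Proofs of Miscellaneous Claims

Let $D\ge2$ be the number of labels, and put $c_\ell=\gamma w_\ell$, $c_*=\min_\ell c_\ell$ and $B=c_*^{-p}$. The *arc* $(s,\ell)$ has tail $s$ and head $\sigma_\ell(s)$. A *word* is a finite sequence of labels, and its *weight* is the product of the corresponding $c_\ell$.

Let $W_Z(u)$ be the largest weight of a word leading from $u$ into $Z$, or $0$ if there is none. Thus $W_Z=1$ on $Z$. We write $W_z$ for $W_{\{z\}}$. For $f\ge0$, define

$$G(f)=\frac1n\sum_u\max_z W_z(u)f(z).$$

Then $G$ is monotone, $G(f)\ge\|f\|_1$, and $G(1_Z)=\|W_Z\|_1$. For a reward $x$, let $f_x(s)=\max_a|x(s,a)|$, so that $\|x\|_q\le\|f_x\|_q\le k\|x\|_q$.

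**Proof of Proposition 1.** Let $\Omega$ be the polytope of occupancy measures. The numerator of the regret is the maximum of $\langle R_1,v\rangle$ over $v\in\Omega-\Omega$, subject to $\langle R_2,v\rangle\le0$. By linear programming duality, this is $\min_{t\ge0}\max_{v\in\Omega-\Omega}\langle R_1-tR_2,v\rangle$. The inner maximum is $\|R_1-tR_2\|_J$. ∎

**Lemma 1.** *Every reward $x$ satisfies $\|x\|_J\le2H(f_x)$. If $x\in\mathcal X$, then also $\|x\|_J\ge G(f_x)$.*

*Proof.* The first claim holds because $|J(\pi)|\le H(f_x)$. For the second, let $V^\pm$ be the optimal value functions of $\pm x$. Both are nonnegative, since $\pi_0$ has value zero. For every $s$ and $a$,

$$V^\pm(s)\ge\pm x(s,a)+\sum_{\ell\in E_a}c_\ell V^\pm(\sigma_\ell s).$$

Hence $\Delta=V^++V^-$ satisfies $\Delta\ge f_x$. Adding the two inequalities also gives $\Delta(s)\ge c_\ell\Delta(\sigma_\ell s)$ for every label. Therefore $\Delta(u)\ge W_z(u)f_x(z)$ for all $u,z$. The mean of $\Delta$ is $\|x\|_J$. ∎

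The next lemma is a standard count for prefix codes.

**Lemma 2.** *For $0<\lambda\le1$, the number $P(\lambda)$ of words of weight at least $\lambda$ satisfies $\lambda^{-p}/D\le P(\lambda)\le B\lambda^{-p}$.*

*Proof.* These words are the internal nodes of a finite full $D$-ary tree. It has $1+(D-1)P(\lambda)$ leaves, a number between $P(\lambda)$ and $DP(\lambda)$. The leaves have weights in $[c_*\lambda,\lambda)$, and the $p$-th powers of these weights sum to $1$. ∎

We set $P(\lambda)=0$ for $\lambda>1$. Then $P(\lambda)=1+\sum_\ell P(\lambda/c_\ell)$ for $\lambda\le1$.

## C Main Proofs

For a nonempty set $Z$, write $m=|Z|$, $\varepsilon=m/n$ and $\Lambda=1+\log(1/\varepsilon)$. Define

$$Tg(s)=\max_a\sum_{\ell\in E_a}c_\ell\,g(\sigma_\ell s).$$

Let $h$ be the unique function with $h=1$ on $Z$ and $h=Th$ off $Z$. This is the fixed point of a monotone contraction, so it lies above every subsolution and below every supersolution. In particular, $W_Z\le h\le1$, and $h\le\gamma$ off $Z$. The optimal value function of $1_Z$ lies between $h$ and $h/(1-\gamma)$, so

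$$G(1_Z)\le H(1_Z)\le\|h\|_1/(1-\gamma).\tag{1}$$

Let $N(\lambda)=|\{h\ge\lambda\}|$.

### C.1 Properties of the Random Graph

**Lemma 3.** *In both models, typically, $|\{W_Z\ge\lambda\}|\le C\Lambda m\lambda^{-p}$ for all nonempty $Z$ and all $\lambda\in(0,1]$.*

*Proof.* In the balanced model, each word leads to a given state from exactly one state. The count is then at most $mP(\lambda)$.

In the independent model, let $X_z(\lambda)=|\{W_z\ge\lambda\}|$. A *marked tree* at level $\lambda$ consists of:

- a tree on a subset of $\mathcal S$, with labelled arcs directed towards the root $z$, in which every path to $z$ has weight at least $\lambda$;
- a set of marked vertices that includes every childless vertex.

The tails of its arcs are distinct, so it occurs in the random graph with probability $n^{-\#\mathrm{arcs}}$. Fix $x>0$, and let $g(\lambda)$ be the sum of $n^{-\#\mathrm{arcs}}x^{\#\mathrm{marks}}$ over all marked trees. This does not depend on $z$, and it vanishes for $\lambda>1$.

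Choosing a best outgoing arc at each state other than $z$ gives a tree spanning $\{W_z\ge\lambda\}$. Every nonempty subset of this set is therefore the set of marks of a tree that occurs. Hence $\mathbb E(1+x)^{X_z(\lambda)}\le1+g(\lambda)$. Decomposing at the root, and dropping the requirement that subtrees be disjoint, gives

$$1+g(\lambda)\le(1+x)\prod_\ell\Big(1+\frac{g(\lambda/c_\ell)}n\Big)^n\le e^{y},\qquad y=x+\sum_\ell g(\lambda/c_\ell).$$

Let $\kappa=\sum_\ell c_\ell^{2p}<1$ and $\theta=(1-\kappa)/(4B)$. We claim that

$$g(\lambda)\le xP(\lambda)+Bv^2/\theta\qquad\text{whenever }v=x\lambda^{-p}\le\theta.$$

We use induction on $P(\lambda)$, the case $P(\lambda)=0$ being trivial. The induction hypothesis gives $y\le xP(\lambda)+\kappa Bv^2/\theta\le2Bv\le1$. Therefore

$$g(\lambda)\le y+y^2\le xP(\lambda)+(\kappa B/\theta+4B^2)v^2=xP(\lambda)+Bv^2/\theta.$$

Taking $x=\theta\lambda^p$, and using $1+x\ge e^{x/2}$, we obtain $\mathbb E\exp(\theta\lambda^pX_z(\lambda)/2)\le2$. By Markov's inequality, with probability at least $1-\zeta$,

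$$\frac1n\sum_z\exp\big(\theta2^{-jp}X_z(2^{-j})/2\big)\le\frac{4(j+1)^2}\zeta\qquad\text{for all }j\ge0.$$

Jensen's inequality then gives, for every $Z$,

$$\sum_{z\in Z}X_z(2^{-j})\le\frac{2m\,2^{jp}}\theta\log\frac{4(j+1)^2}{\zeta\varepsilon}.$$

This proves the lemma for $\lambda=2^{-j}$ when $2^{jp}\le1/\varepsilon$. For larger $j$ the lemma is trivial, since $m2^{jp}\ge n$. For general $\lambda$, round down to a power of two. ∎

Let $F(Y)$ be the number of states with at least two arcs into $Y$. The level sets of $h$ depend on the entire graph. To bound $F$ on them, we enclose them in sets that can be found by revealing one state at a time.

**Lemma 4.** *In both models, typically, for all nonempty $Z$ and all $\lambda\in(0,1]$,*

$$F(\{h\ge\lambda\})\le C\Big(m\Lambda+\log\frac1\lambda+\frac{N((1-\gamma)\lambda/4)^2}{n}\Big).$$

*Proof.* Fix $Z$ and $\theta\in(0,1]$. For $Y\supseteq Z$, let $h^Y$ be the function that equals $1$ on $Z$, $Th^Y$ on $Y\setminus Z$, and $0$ off $Y$. It is a subsolution, so $h^Y\le h$. Both $h^Y$ and $Th^Y$ are determined by the arcs with heads in $Y$.

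Start with $Y=Z$. While some $s\notin Y$ has $Th^Y(s)\ge\theta$, add the first such state to $Y$. Every added state has $h(s)\ge\theta$. At termination, $h^Y+\theta/(1-\gamma)$ is a supersolution. Hence the final set satisfies

$$\{h>\theta/(1-\gamma)\}\subseteq Y\subseteq\{h\ge\theta\}.\tag{2}$$

List the states as $y_1,\dots,y_n$: first $Z$, then the added states in order of addition, and then the rest in a fixed order. The state $y_{i+1}$ is determined by the arcs into $y_1,\dots,y_i$. Conditionally on these arcs, the sets $\sigma_\ell^{-1}(y_{i+1})$ are independent across labels. In the balanced model, each consists of one uniformly random state among those whose $\ell$-arc is unrevealed. In the independent model, it contains each such state independently with probability $1/(n-i)$.

These are the same conditional laws as for a fixed listing. Consequently, the maps that send $u$ to the position of $\sigma_\ell(u)$ in the list are again independent uniform permutations, or independent uniform functions.

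Fix $M\le n$ and two distinct labels. Let $X$ count the states for which both of these arcs end in $\{y_1,\dots,y_M\}$. All members of a given set $I$ are counted with probability at most $(M/n)^{2|I|}$. Summing over $I$ gives $\mathbb E2^X\le e^{M^2/n}$, and so

$$\mathbb P(X\ge2M^2/n+2t)\le e^{-t}.$$

Apply this to every pair of labels, every $Z$, every $\theta=2^{-j}$ and every $M=\min(n,2^im)$, where $i,j\ge0$, with $t=2m\Lambda+i+j+t_0$. There are at most $e^{m\Lambda}$ sets of size $m$, so the total failure probability is below $\zeta$ for a large constant $t_0$.

Given $\lambda$, choose $\theta=2^{-j}$ between $(1-\gamma)\lambda/4$ and $(1-\gamma)\lambda/2$, and choose the least $i$ with $M\ge|Y|$. By (2), $\{h\ge\lambda\}\subseteq Y$ and $M\le2N((1-\gamma)\lambda/4)$. Since $i\le2\Lambda$ and $j\le C+2\log(1/\lambda)$, the lemma follows. ∎

**Lemma 5.** *In both models, typically, there are a state $z$ and a level $\lambda\in[n^{-1/p},Cn^{-1/p}]$ such that*

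$$|\{W_z\ge\lambda\}|\ge n/C,\qquad\sum_{u:\,W_z(u)\ge\lambda}W_z(u)^p\le C\log n.$$

*In particular, $G(1_{\{z\}})\ge n^{-1/p}/C$. In the independent model there is typically also a state with no incoming arcs.*

*Proof.* Let $\lambda^{-p}=\beta n$ for a small constant $\beta\le1/(2B)$, so that $P(\lambda)\le n/2$. From a fixed state $u$, follow the words of weight at least $\lambda$ in order of decreasing weight. Call the empty word *live*. Call a word $\omega\ell$ live if $\omega$ is live and $\omega\ell$ ends at a state where no earlier live word ends. We only examine extensions of live words.

Live words have distinct endpoints, so each examination reveals a new arc. Its head is conditionally uniform on at least $n/2$ states. An examined word of weight $c$ therefore fails with probability at most $2P(c)/n\le2Bc^{-p}/n$. Summing over prefixes, each word fails to be live with probability at most $2B\beta/(1-\gamma^p)$.

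For small $\beta$, Markov's inequality shows that, with probability at least $1-\zeta$, at least half of all pairs $(u,\omega)$ are live. Then

$$\sum_z|\{W_z\ge\lambda\}|\ge nP(\lambda)/2\ge\beta n^2/(2D).$$

Each term is at most $n$, so at least $\beta n/(4D)$ states $z$ have $|\{W_z\ge\lambda\}|\ge\beta n/(4D)$.

The $p$-th powers of the weights of all words of a given length sum to $1$, and words of weight at least $\lambda$ have length at most $C\log n$. The second quantity in the lemma, summed over all $z$, is thus at most $Cn\log n$. One of the states just found therefore satisfies both bounds.

In the independent model, the number of states without incoming arcs has mean $n(1-1/n)^{Dn}\ge4^{-D}n$. Changing one of the $Dn$ independent heads changes this number by at most one. By the bounded differences inequality, it is positive with probability tending to one. ∎

### C.2 The Occupancy Law

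**Lemma 6.** *In both models, typically, $N(\lambda)\le C\Lambda^Cm\lambda^{-p}$ for all nonempty $Z$ and all $\lambda\in(0,1]$.*

*Proof.* We assume the conclusions of Lemmas 3 and 4. The rest of the argument is deterministic.

*Step 1: a crude bound.* If $s\notin Z$, then an action attaining $Th(s)$ has a label $\ell$ with

$$h(\sigma_\ell s)\ge h(s)/\gamma.\tag{3}$$

Let $\delta,\lambda\in(0,1]$. By (3), any state with $h\ge\delta\lambda$ reaches $\{h\ge\lambda\}$ within $\lceil\log\delta/\log\gamma\rceil$ steps, and hence by a word of weight at least $c_*\delta^C$. Apply Lemma 3 to $\{h\ge\lambda\}$. This set contains $Z$, so its logarithmic factor is at most $\Lambda$. We obtain

$$N(\delta\lambda)\le C\Lambda\delta^{-C}N(\lambda).\tag{4}$$

*Step 2: junctions.* Fix $\delta=1/(2\Lambda)$. Call $s$ a *junction* if $s\in Z$, or if at least two of its arcs end in $\{h\ge\delta h(s)\}$. If $s$ is not a junction, the arc in (3) is the only such arc, so

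$$(1-\delta)h(s)\le c_\ell\,h(\sigma_\ell s).$$

Start from a state $s$ with $h(s)\ge\varepsilon$, and follow these arcs. Since $h\le1$, we reach a junction $z$ within $\Lambda/\log(1/\gamma)$ steps. Since $(1-\delta)^{-1}\le e^{1/\Lambda}$, we have

$$h(s)\le h(z),\qquad h(s)\le C_1W_z(s)h(z),\qquad C_1=e^{1/\log(1/\gamma)}.\tag{5}$$

*Step 3: a recursion.* Put $\lambda_j=2^{-j}$, $\nu_j=N(\lambda_j)/n$ and $a_j=\lambda_j^p\nu_j$. It suffices to show that $a_j\le C\Lambda^C\varepsilon$ for all $j\ge0$.

For $\lambda_i\ge\varepsilon$, let $Z_i$ be the set of junctions with $\lambda_i\le h<2\lambda_i$. Lemma 4 and (4) give

$$|Z_i|\le m+F(\{h\ge\delta\lambda_i\})\le C\Lambda^Cn(\varepsilon+\nu_i^2).$$

By (5), if $h(s)\ge\lambda_j\ge\varepsilon$, then $W_{Z\cup Z_i}(s)\ge\lambda_j/(2C_1\lambda_i)$ for some $i\le j$. Apply Lemma 3 to each $Z\cup Z_i$, and use $\sum_i\lambda_i^p\le2$. For some $Q=C\Lambda^C$, this gives

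$$a_j\le Q\Big(\varepsilon+\sum_{i\le j}\nu_ia_i\Big)\qquad\text{whenever }\lambda_j\ge\varepsilon.\tag{6}$$

*Step 4: solving the recursion.* Let $j_0$ be the first index at which $\lambda_j<\varepsilon$ or $\nu_j>1/(4Q\Lambda)$. Then $j_0\le2\Lambda$. By (6), the largest $a_j$ with $j<j_0$ is at most $Q\varepsilon$ plus half of itself. Thus $a_j\le2Q\varepsilon$ for $j<j_0$.

For $j\ge j_0$ we have $a_j\le\lambda_{j_0}^p$. If $\lambda_{j_0}<\varepsilon$, we are done. Otherwise $\lambda_{j_0}^p\le4Q\Lambda a_{j_0}$. If $j_0=0$, then $a_{j_0}=\varepsilon$. If $j_0>0$, then (4) gives $a_{j_0}\le C\Lambda a_{j_0-1}\le C\Lambda Q\varepsilon$. In each case the required bound follows. ∎

For the lower bound we use Friedman's theorem (2008, Theorem 1.1). For fixed $D\ge2$ and $\eta>0$, and independent uniform $n\times n$ permutation matrices $\Pi_1,\dots,\Pi_D$, the second largest eigenvalue of $\sum_\ell(\Pi_\ell+\Pi_\ell^\top)$ is at most $2\sqrt{2D-1}+\eta$ with probability tending to one.

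The largest eigenvalue is $2D$, so there is a constant spectral gap. Moreover, in the balanced model equally many arcs enter and leave any set. Hence there is a constant $\beta>0$ such that, typically, every set $Y$ with $|Y|\le n/2$ is entered from outside by at least $\beta|Y|$ arcs.

**Lemma 7.** *In the balanced model, typically, $G(1_Z)\ge\varepsilon^{1/p}/(C\Lambda^C)$ for all nonempty $Z$.*

*Proof.* Write $W=W_Z$ and $Y_\lambda=\{W\ge\lambda\}$. Each state is the tail of $D$ arcs, so expansion gives

$$|Y_{c_*\lambda}|\ge(1+\beta/D)|Y_\lambda|\qquad\text{if }|Y_\lambda|\le n/2.\tag{7}$$

Give the arc $(u,\ell)$ the *value* $c_\ell W(\sigma_\ell u)$, which is at most $W(u)$. Let $\Phi(\lambda)$ be the sum of the $p$-th powers of the values of those arcs that have their head in $Y_\lambda$ and value below $\lambda$. These include all arcs entering $Y_\lambda$ from outside. Thus

$$\Phi(\lambda)\le D\lambda^p|Y_\lambda|,\qquad\text{and}\qquad\Phi(\lambda)\ge\beta(c_*\lambda)^p|Y_\lambda|\ \text{ if }|Y_\lambda|\le n/2.\tag{8}$$

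For each $u\notin Z$ with $W(u)>0$, select one outgoing arc of value $W(u)$. Call all other arcs *spare*.

Each state has exactly one incoming arc of each label, and $\sum_\ell c_\ell^p=1$. The $p$-th powers of the values of all arcs with heads in $Y_\lambda$ therefore sum to $\sum_{v\in Y_\lambda}W(v)^p$. Any arc of value at least $\lambda$ has both ends in $Y_\lambda$, and the selected arcs among these contribute $\sum_{v\in Y_\lambda\setminus Z}W(v)^p$. Subtracting gives

$$\Phi(\lambda)=m-\sum_{\text{spare arcs of value}\,\ge\lambda}(\text{value})^p.\tag{9}$$

The tail of a spare arc of value at least $\mu$ either lies in $Z$ or has two arcs into $Y_\mu\subseteq\{h\ge\mu\}$. By Lemmas 4 and 6, for $\mu\ge\varepsilon/2$ the number of such arcs is at most

$$Cm\Lambda+C\Lambda^Cm\varepsilon\mu^{-2p}.$$

Let $\varepsilon\le\lambda\le\lambda_0\le1$. Group the spare arcs with values in $[\lambda,\lambda_0)$ into the ranges $[\mu,2\mu)$, where $\mu=\lambda_0/2,\lambda_0/4,\dots$ and $\mu>\lambda/2$. Summing two geometric series in (9) gives

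$$\Phi(\lambda)\ge\Phi(\lambda_0)-C_2m\Lambda\lambda_0^p-Qm\varepsilon\lambda^{-p},\tag{10}$$

where $C_2$ and $Q=C\Lambda^C\ge1$ do not depend on $\lambda$ or $\lambda_0$.

Now take $\lambda_0=c_*^t$, where $t\ge0$ is the least integer with $\beta c_*^p(1+\beta/D)^t\ge C_2\Lambda+2$. Then $1/\lambda_0\le C\Lambda^C$. If $|Y_{\lambda_0}|>n/2$, then $G(1_Z)\ge\lambda_0/2$, which suffices. Otherwise, (7) and (8) give $\Phi(\lambda_0)\ge(C_2\Lambda+2)m\lambda_0^p$.

Define $\lambda$ by $\lambda^p=Q\varepsilon\lambda_0^{-p}$, so that $\lambda\ge\varepsilon$. If $\lambda>\lambda_0$, then $G(1_Z)\ge\varepsilon>\lambda_0^{2p}/Q$, which again suffices. Otherwise, (10) gives $\Phi(\lambda)\ge m\lambda_0^p$. By (8),

$$G(1_Z)\ge\frac{\lambda|Y_\lambda|}n\ge\frac{\varepsilon\lambda_0^p\lambda^{1-p}}D\ge\frac{\varepsilon^{1/p}}{C\Lambda^C}.\qquad∎$$

**Proof of Theorem 1.** By Lemma 6, for some $Q=C\Lambda^C$,

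$$\|h\|_1\le\int_0^\infty\min(1,Q\varepsilon\lambda^{-p})\,d\lambda=\frac p{p-1}(Q\varepsilon)^{1/p}.$$

Both bounds now follow from (1) and Lemma 7. ∎

### C.3 From Sets to Rewards

**Lemma 8.** *Typically, the following hold for all $f\ge0$. In both models, $H(f)\lesssim\|f\|_p$, and $H(f)\le C_q\|f\|_q$ for $q>p$. In the balanced model, $\|f\|_p\lesssim G(f)$, and $\|f\|_r\le C_rG(f)$ for $r<p$.*

*Proof.* Sort the values of $f$ as $f_{(1)}\ge\dots\ge f_{(n)}$, and let $Z_m$ consist of the first $\min(m,n)$ states in this order. Then

$$f\le\sum_{i\ge0:\,2^i\le n}f_{(2^i)}1_{Z_{2^{i+1}}},\qquad f_{(m)}\le(n/m)^{1/q}\|f\|_q.$$

The functional $H$ is monotone and sublinear. With $\varepsilon_i=2^i/n$, Theorem 1 therefore gives

$$H(f)\le C\|f\|_q\sum_i\varepsilon_i^{1/p-1/q}\big(1+\log(1/\varepsilon_i)\big)^C.$$

The sum is bounded when $q>p$, and polylogarithmic when $q=p$.

In the balanced model, $G(f)\ge f_{(m)}G(1_{Z_m})$. Lemma 7 thus gives

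$$f_{(m)}\le C\,G(f)\,(n/m)^{1/p}\big(1+\log(n/m)\big)^C.$$

Taking the $L_r$-norm over $m$ gives the remaining claims, for $r<p$ and $r=p$ respectively. ∎

**Proof of Theorem 2.** Let $x=R_1-R_2$. If $J_2(\pi_2)\ge J_2(\pi_1)$, then $J_1(\pi_1)-J_1(\pi_2)\le\|x\|_J\le2H(f_x)$. The upper bounds follow from Lemma 8, using $\|f\|_p\le n^{1/q-1/p}\|f\|_q$ when $q<p$.

For the lower bounds, take a nonzero $f\ge0$ and a deterministic policy $\pi$ attaining $H(f)$. Let

$$R_1(s,a)=f(s)\big(1_{a=\pi(s)}-1/k\big),\qquad R_2=-R_1.$$

Then $J_1(\pi)\ge H(f)/2$ and $J_1(\pi_0)=0$. An $R_2$-optimal policy minimises $J_1$, so it loses at least $H(f)/2$ against an $R_1$-optimal policy. Since $\|R_1-R_2\|_q\le2\|f\|_q$, we have $K_q\ge H(f)/(4\|f\|_q)$.

Take $z$ and $\lambda$ from Lemma 5. The choice $f=1_{\{z\}}$ gives $K_q\ge n^{1/q-1/p}/C$.

For $q=p$, take $f=W_z1_{\{W_z\ge\lambda\}}$, so that $\|f\|_p^p\le C(\log n)/n$. Suppose $W_z(u)\ge\lambda$, and let a best word from $u$ to $z$ have length $t$. The optimal value function of $f$ satisfies $V(s)\ge f(s)+c_\ell V(\sigma_\ell s)$. Applying this along the word gives $V(u)\ge(t+1)W_z(u)$. Since $W_z(u)\ge c_*^t$, and $y\log(e/y)$ increases on $(0,1]$,

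$$V(u)\ge W_z(u)\log\big(e/W_z(u)\big)/C\ge\lambda\log(e/\lambda)/C.$$

This holds for at least $n/C$ states $u$. Hence $H(f)\ge n^{-1/p}(\log n)/C$, and so $K_p\ge(\log n)^{1-1/p}/C$. ∎

**Proof of Theorem 3.** Apply Lemmas 1 and 8 to $x=A_R$, which has the same range as $R$. ∎

### C.4 Soundness and Completeness

**Proof of Theorem 4.** It suffices to consider rewards in $\mathcal X$. Lemmas 1 and 8, together with $G(f)\ge\|f\|_1$, give $\|x\|_{p_0}\lesssim\|x\|_J\lesssim\|x\|_p$ on $\mathcal X$. The usual comparisons between norms on $kn$ points then give

$$\|x\|_r\lesssim n^{\alpha_0}\|x\|_J,\quad \|x\|_J\lesssim n^{\alpha_1}\|x\|_q,\quad \|x\|_J\lesssim n^{\alpha_2}\|x\|_r,\quad \|x\|_q\lesssim n^{\alpha_3}\|x\|_r.\tag{11}$$

Write $d=d_{r,q}$ and $\hat x=x/\|x\|_r$, with $\hat0=0$. Let $x,y\in\mathcal X$ with $x\ne0$.

*Soundness.* By Proposition 1 and (11),

$$\operatorname{Reg}(x,y)\le\frac{\|\hat x-\hat y\|_J}{\|\hat x\|_J}\lesssim n^{\alpha_0+\alpha_1}d(x,y).$$

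*Completeness.* For any $t\ge0$,

$$\|x\|_r(\hat x-\hat y)=(x-ty)+\big(t\|y\|_r-\|x\|_r\big)\hat y.$$

Hence $\|\hat x-\hat y\|_r\le2\|x-ty\|_r/\|x\|_r$. Choose the minimising $t$ in Proposition 1. Then (11) gives

$$d(x,y)\lesssim n^{\alpha_0+\alpha_2+\alpha_3}\operatorname{Reg}(x,y).$$

*Test rewards.* It remains to show that both bounds are attained. Take $z$ from Lemma 5. In the independent model, let $o$ be a state with no incoming arcs; it differs from $z$ for large $n$. In the balanced model, let $o$ be any state other than $z$. Choose two disjoint sets of $\lfloor n/3\rfloor$ states that avoid $z$ and $o$.

To each of these two sets, and to $\{z\}$ and $\{o\}$, associate the reward that is $+1$ and $-1$ on two fixed actions at the states of the set, and $0$ elsewhere. Rescale the four rewards to unit $L_r$-norm, and call them $\phi,\phi',\psi,\psi'$ respectively. They lie in $\mathcal X$ and have disjoint supports. We have $\|\phi\|_q\asymp G(f_\phi)\asymp\|\phi'\|_J\asymp1$, and

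$$\|\psi\|_q\asymp n^{1/r-1/q},\qquad G(f_\psi)\gtrsim n^{1/r-1/p},\qquad\|\psi'\|_J\lesssim n^{1/r-1/p_0}.$$

The last bound uses Theorem 1 in the balanced model, and $H(1_{\{o\}})=1/n$ in the independent model. Let $\chi$ be whichever of $\phi'$ and $\psi'$ has the smaller range. Then $\|\chi\|_r=1$ and $\|\chi\|_J\lesssim n^{-\alpha_0}$.

*The soundness bound is attained.* Choose $v\in\{\phi,\psi\}$ with $G(f_v)/\|v\|_q\gtrsim n^{\alpha_1}$. For $\eta>0$, let $x=\chi+\eta v$ and $y=\chi-\eta v$. These have equal $L_r$-norms, so $d(x,y)=2\eta\|v\|_q/\|x\|_r$. For every $t\ge0$ we have $|x-ty|\ge\eta|v|$ pointwise. Proposition 1 and Lemma 1 thus give $\operatorname{Reg}(x,y)\ge\eta G(f_v)/\|x\|_J$. Letting $\eta\to0$,

$$U(d)\ge\frac{G(f_v)}{2\|v\|_q\|\chi\|_J}\gtrsim n^{\alpha_0+\alpha_1}.$$

*The completeness bound is attained.* Let $y=\phi+\psi$ and $x=y+4\chi$. Then $\|y\|_r\le2$ and $\|x\|_r\ge4$, so $|\hat x-\hat y|\ge|y|/4$ pointwise. Hence $d(x,y)\gtrsim n^{\alpha_3}$. Also,

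$$\operatorname{Reg}(x,y)\le\frac{4\|\chi\|_J}{\max\big(G(f_\phi),G(f_\psi)\big)}\lesssim n^{-\alpha_0-\alpha_2}.$$

Therefore $L(d)\lesssim n^{-\alpha_0-\alpha_2-\alpha_3}$. ∎

**Proof of Corollaries 1 and 2.** In the balanced model, $\alpha_0=\alpha_2=0$ holds exactly when $r=p$. Given this, $\alpha_1=\alpha_3=0$ holds exactly when $q=p$. Substituting $r=q$ gives the exponent $2|1/q-1/p|$.

In the independent model, $\alpha_0=1-1/r$. Dropping the positive parts in the other three terms gives

$$2\alpha_0+\alpha_1+\alpha_2+\alpha_3\ge2-2/p.$$

Equality holds exactly when their three arguments are nonnegative, that is, when $r\le q\le p$. ∎
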